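# Control while Switching at Random: Exact Minimum and Maximum Dwell Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** An over-actuated linear plant can be defended by moving control authority at random among subsets of its actuators. We ask how fast this can be done if all we know is that each subset controls the plant. Suppose that every $\tau$ steps the subset is redrawn with probability $q$, where $\tau$ is a non-pathological sampling period. We prove that, for any $p\ge2$, the $p$-th moment of the state can be kept bounded whenever the unstable eigenvalues satisfy
$$\sum_{|\lambda|>1}\min\Big\{1,\ \frac{1-|\lambda|^{-p\tau}}{q}\Big\}<\tau .$$
The input matrix, the number of subsets and the law of the draws play no role. The threshold is sharp for every cyclic state matrix with real spectrum, and for every cyclic state matrix when $p=2$ and $q=1$. Thus a longer guaranteed dwell time helps, while a longer average dwell time can hurt. The proof rests on an eigenvalue inequality in normed spaces. With $p=2$, the same condition gives $\tilde{\mathcal O}(\sqrt T)$ regret for an unknown plant that switches $\Theta(T)$ times.

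## I. Introduction

Redundant actuators allow a plant to be run in several *actuating modes*, each using a subset of the columns of the input matrix. In moving target defense, the mode is changed at random so that an attacker cannot predict which actuators matter [2]. The defender wants to switch often. Yet switching can destabilize the plant even when every mode is controllable.

Chekan and Langbort [1] study learning and control for exactly this class of plants, with one state matrix and many controllable modes. They secure stability through a dwell time of order $\gamma^{-1}\ln\kappa$, where $(\kappa,\gamma)$ are the strong stability constants of the gains. Chekan, Etesami and Langbort [3] give mode-dependent dwell times in terms of Riccati solutions. Like the classical average dwell time [4], these bounds cover every admissible switching sequence. They are only sufficient, and they deteriorate with the conditioning of the modes. They use neither the randomness of the switching nor the fact that the modes share a state matrix.

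This suggests a question. *Given the state matrix $A$, which random switching rates are safe for every family of controllable actuating modes?*

We answer it by computing the worst-case growth rate of the state under the best feedback. Three consequences stand out.

1. If $\sum_{|\lambda|>1}\ln|\lambda|\le1/p$, the mode can be redrawn at every step, in any dimension and however badly conditioned the modes are.
2. If the mode is redrawn on a clock, the least safe period is the least $\tau$ with $\sum_{|\lambda|>1}(1-|\lambda|^{-p\tau})<\tau$, apart from boundary and resonant cases.
3. If the draws come at memoryless times and $A$ has real spectrum with at least two unstable eigenvalues, the safe range is bounded by a *maximum* average dwell time.

For a given plant, mean-square stabilizability under Markov switching can be tested by coupled Riccati equations [5], and random sensor selection has been studied in the same way [6]. Spectral thresholds are known for a fixed actuator behind a fading channel [7], and for general moments in scalar systems [8].

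The closest work is by Arya, Chiu and Ranade [9]. They find the mean-square threshold when $A$ is symmetric and the actuation direction is drawn at each step uniformly from the sphere. Their threshold is the case $p=2$, $\tau=q=1$ of ours. Our results show that it is the worst case over all finite families of controllable modes, for any $A$. They also cover higher moments, dwell times and correlated switching.

For $p>2$ the value function is no longer quadratic, and Riccati methods do not apply. We use extremal norms instead, as in the theory of the $p$-radius [10]. The key step extends the eigenvalue theorem for $p$-summing operators of Johnson, König, Maurey and Retherford [11]. Its proof combines John's theorem [12] with Pietsch's tensor power trick [13].

Section II sets up the model and Section III states the tools. Section IV gives the controller and Section V the main theorems. Section VI discusses the hypotheses, Section VII works two examples, and Section VIII concludes. The main proofs are in Appendix A, and the remaining ones in Appendix B.

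## II. Problem Statement

We write $|\cdot|$ for the Euclidean norm, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$ and $a_+=\max\{a,0\}$. For a seminorm $N$ and a subspace $S$, let $d_N(x,S)=\inf_{s\in S}N(x+s)$. The orthogonal projection onto $S$ is $\Pi_S$. Let $\mathcal K_r(A,b)=\operatorname{span}\{b,Ab,\dots,A^{r-1}b\}$. A vector $b$ is *cyclic* if $(A,b)$ is controllable, and $A$ is *cyclic* if it has such a vector. Constants $C$ may depend on the plant and the switching law, but not on time or on $x_0$.

Fix $p\in[2,\infty)$ and consider
$$x_{t+1}=Ax_t+B^{\sigma(t)}u_t+\omega_{t+1},\qquad x_t\in\mathbb R^n. \tag{1}$$
Here $\sigma(t)$ lies in a finite set $\mathcal M$, and each $B^i$ is a submatrix of columns of $B\in\mathbb R^{n\times m}$. The eigenvalues of $A$, with multiplicity, are ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$.

**Assumption 1.** Each pair $(A,B^i)$ is controllable. The noises are independent of each other and of the switching, have mean zero, and satisfy $\|\omega_t\|_p\le\bar\omega$.

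**Assumption 2.** There are an integer $\tau\ge1$, a number $q\in(0,1]$ and a law $\pi$ on $\mathcal M$ such that $\sigma(t)=i_k$ on the epoch $k\tau\le t<(k+1)\tau$. The mode $i_0$ is drawn from $\pi$. At the start of each later epoch, independently of the past, the mode is drawn afresh from $\pi$ with probability $q$, and is kept otherwise.

Thus $\tau$ is the guaranteed dwell time and $\tau/q$ is the average time between draws. A policy sees the past and present states, modes and draws, but not future ones. It may be nonlinear and randomized.

**Assumption 3.** Distinct eigenvalues of $A$ have distinct $\tau$-th powers.

This is the usual non-pathological sampling condition [14]. It is vacuous for $\tau=1$.

Let $\rho_p(A,B,\pi)$ be the infimum of all $\rho>0$ for which some policy achieves $\|x_t\|_p\le C\rho^t|x_0|$ without noise. We seek its supremum over all mode families and laws $\pi$, with $A,\tau,q$ fixed. Define
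$$w_j(\rho)=\Big(1-\big(\rho/|\lambda_j|\big)^{p\tau}\Big)_+,\qquad \Phi(\rho)=\sum_{j=1}^n\min\Big\{1,\frac{w_j(\rho)}q\Big\},$$
with $w_j=0$ if $\lambda_j=0$, and put
$$\rho_\star=\inf\{\rho>0:\Phi(\rho)\le\tau\}. \tag{2}$$
The function $\Phi$ is continuous and nonincreasing. Hence $\Phi(1)<\tau$ implies $\rho_\star<1$, and $\Phi(1)>\tau$ implies $\rho_\star>1$.

## III. Preliminaries

### A. Dynamics over an epoch

Put $F=A^\tau$, $\xi_k=x_{k\tau}$ and $S_i=\operatorname{range}[B^i,AB^i,\dots,A^{\tau-1}B^i]$. Under any policy,
$$\xi_{k+1}=F\xi_k+s_k+\nu_k,\qquad s_k\in S_{i_k},\qquad \nu_k=\sum_{j=1}^\tau A^{\tau-j}\omega_{k\tau+j}. \tag{3}$$
Conversely, any $s_k\in S_{i_k}$ chosen at time $k\tau$ can be realized by inputs of size at most $C|s_k|$.

If $U$ is $A$-invariant, the pair induced by $(A,B^i)$ on $\mathbb R^n/U$ is controllable. Its reachable subspaces grow strictly until they fill the space, so
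$$\dim\big((S_i+U)/U\big)\ge\min\{\tau,\operatorname{codim}U\}. \tag{4}$$

### B. An eigenvalue inequality

**Lemma 1.** Let $X$ and $Y_i$ be finitely many finite-dimensional real normed spaces. Let $G_i:X\to Y_i$ be linear maps of norm at most one, and let $a_i\ge0$. If $p\ge2$ and a linear map $L:X\to X$ satisfies
$$\|Lx\|^p\le\sum_i a_i\|G_ix\|^p\quad\text{for all }x, \tag{5}$$
then its complex eigenvalues, with multiplicity, satisfy
$$\sum_j|\lambda_j(L)|^p\le\sum_i a_i\operatorname{rank}G_i .$$

When every $G_i$ has rank one, (5) is Pietsch domination and the lemma is the theorem of [11]. We need arbitrary ranks, with constant one.

### C. Lyapunov norms

**Lemma 2.** Let $F$ be a linear map on a finite-dimensional real space $X$. Let $Z$ be a random subspace of $X$ with finitely many values, and let $\theta>0$. At least one of the following holds.

(i) There is a norm $N$ with $\mathbb E\,d_N(Fx,Z)^p\le\theta^pN(x)^p$ for all $x$.

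(ii) There is an $F$-invariant subspace $U\ne X$ such that the eigenvalues $\mu_j$ of $F$ on $X/U$ all have $|\mu_j|\ge\theta$, and
$$\sum_j\Big(1-\big(\theta/|\mu_j|\big)^p\Big)\ge\mathbb E\dim\big((Z+U)/U\big). \tag{6}$$

## IV. Norm-Based Strategy

### A. Overview

In one epoch, a mode offers at least $\tau$ directions of control. Some eigenvalues grow too fast to wait for the next draw, so the strategy cancels them in every epoch. It uses the remaining directions only just after a draw, when they are independent of the state.

Fix $\rho>\rho_\star$ and choose $\rho'\in(\rho_\star,\rho)$. Call $\lambda_j$ *fast* if $w_j(\rho')\ge q$, and *slow* otherwise. Let $n_f$ be the number of fast eigenvalues. Since $\Phi(\rho')\le\tau$,
$$n_f\le\tau,\qquad \sum_{j\text{ slow}}w_j(\rho')\le q(\tau-n_f). \tag{7}$$

Let $X\subseteq\mathbb R^n$ be the spectral subspace of the slow eigenvalues. By (4), $S_i+X=\mathbb R^n$. So there is a linear projection $M_i$ onto $X$ with $x-M_ix\in S_i$ for all $x$. Let $Z$ equal $S_i\cap X$ with probability $q\pi_i$, and $\{0\}$ with probability $1-q$.

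**Lemma 3.** Under Assumptions 1–3, there is a norm $N$ on $X$ with
$$\mathbb E\,d_N(Fx,Z)^p\le\rho^{p\tau}N(x)^p\quad\text{for all }x\in X.$$

### B. Main steps of the algorithm

**Algorithm 1.** At the start of epoch $k$:

1. Set $Z_k=S_{i_k}\cap X$ if the mode has just been drawn, and $Z_k=\{0\}$ otherwise.
2. Let $y_{k+1}$ minimize $N$ over $M_{i_k}F\xi_k+Z_k$. Break ties by least Euclidean norm.
3. Apply the least-norm inputs that realize $s_k=y_{k+1}-F\xi_k\in S_{i_k}$.

The norm $N$ is the limit of the value iteration (9) below. For $p=2$ it comes from an inner product, and the policy is linear.

## V. Performance Analysis

### A. Stability analysis

**Theorem 1.** Under Assumptions 1–3, for every $\rho>\rho_\star$, Algorithm 1 achieves
$$\|x_t\|_p+\|u_t\|_p\le C\Big(\rho^t|x_0|+\bar\omega\sum_{s=0}^{t-1}\rho^s\Big).$$
In particular, if $\Phi(1)<\tau$, the $p$-th moments of the state and the input can be kept bounded.

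The constant $C$ depends on $B$ and $\pi$, but the rate does not. The next theorem shows that the rate is optimal.

**Theorem 2.** Let $A$ be cyclic and $0<\rho<\rho_\star$. Suppose that either

(a) the eigenvalues of $A$ are real, or

(b) $p=2$ and $q=1$.

Then there are controllable single-actuator modes, a law $\pi$, an initial state and $c>0$ such that every policy has
$$\|x_{k\tau}\|_p\ge c\rho^{k\tau}\quad\text{for all }k.$$
This persists under small perturbations of $B$ and $\pi$. In case (a), at most $n$ modes are needed.

**Corollary 1.** For cyclic $A$ under Assumption 3, in either case of Theorem 2,
$$\sup_{B,\mathcal M,\pi}\rho_p(A,B,\pi)=\rho_\star .$$
Every family of controllable modes is stabilizable in $p$-th moment if $\Phi(1)<\tau$, and some family is not if $\Phi(1)>\tau$.

We now read off the three consequences listed in the introduction.

*No dwell time.* Let $h(A)=\sum_{|\lambda_j|>1}\ln|\lambda_j|$. Since $1-e^{-x}<x$ for $x>0$, the condition $p\,h(A)\le q$ gives $\Phi(1)<\tau$ for every $\tau$, including $\tau=1$.

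*Minimum dwell time.* The ratio $\Phi(1)/\tau$ is nonincreasing in $\tau$, so the condition $\Phi(1)<\tau$ holds from some least $\tau$ onward. For $q=1$ and more than $\tau$ nonzero eigenvalues, solving (2) gives
$$\rho_\star^{\,p\tau}=\max_{k>\tau,\ \lambda_k\ne0}\ \frac{k-\tau}{\sum_{j\le k}|\lambda_j|^{-p\tau}} .$$

*Maximum average dwell time.* Let $\tau=1$, and let $A$ be cyclic with real spectrum and at least two eigenvalues outside the unit circle. Then every family is stabilizable if
$$\frac1q<\Big(\sum_{|\lambda_j|>1}\big(1-|\lambda_j|^{-p}\big)\Big)^{-1}, \tag{8}$$
and some family is not if the reverse strict inequality holds.

The reason is that a mode may reach an unstable direction only through a maneuver of several steps with a large transient. An unannounced switch can interrupt that maneuver. It is then better to wait for another mode, and slow switching makes the wait too long.

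This does not contradict [4]. Each fixed family is stabilizable when switches are rare enough, but no bound depending only on $A$ says how rare.

### B. Regret bound analysis

Now let $(A,B)$ be unknown, $(\tau,q,\pi)$ known, and $\omega_t\sim\mathcal N(0,\sigma_\omega^2I)$. The cost is $c_t=x_t^\top Qx_t+u_t^\top R^{\sigma(t)}u_t$ with $Q,R^i\succ0$.

As in [1], the learner is given a strongly stabilizing gain for the fully actuated plant, and may run a warm-up with all actuators before switching begins. Let $J_*$ be the optimal average cost of the randomly switched plant with known parameters. This benchmark differs from the mode-by-mode one in [1], because it includes the effect of switching.

**Corollary 2.** Let Assumptions 1–3 hold, with $\Phi(1)<\tau$ for $p=2$. Run the warm-up of [15] for $\lceil\sqrt T\rceil$ steps. Then apply, for $T$ steps, the optimal gains of the estimated switched plant. For each $\delta\in(0,1)$ and all large $T$, with probability at least $1-\delta$,
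$$(\text{warm-up cost})+\mathbb E\Big[\sum_{t=0}^{T-1}c_t\ \Big|\ \text{warm-up}\Big]-TJ_*\le C\sqrt T\log(T/\delta).$$

So learning requires no extra dwell time. Given Theorem 1, this follows from the standard certainty equivalence argument [16], [17]. What is new is that its stabilizability hypothesis follows from the spectrum of $A$.

## VI. Modifications of the Model

*Larger modes.* Suppose (4) holds with an integer $r$ in place of $\tau$. The same proof gives Theorem 1 with $\Phi(\rho)\le r$ in (2).

For cyclic $A$ and $d$ actuators per mode, almost every $B$ allows $r=d\tau$. Indeed, $A$ has finitely many invariant subspaces, and each imposes a Zariski-open rank condition on $B^i$. All these conditions hold for $B^i=[b,A^\tau b,\dots,A^{(d-1)\tau}b]$ with $b$ cyclic, since then $S_i=\mathcal K_{d\tau}(A,b)$.

*Randomness is needed.* Take $A=\operatorname{diag}(a,-a)$ with $a>1$, and use the actuator $(1,(-1)^t)^\top$ at time $t$. Both modes are controllable. Without noise, $(1,(-1)^t)x_t$ is multiplied by $a$ at each step, whatever the input. Under independent draws, the same modes are stabilizable whenever $a^p<2$.

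*The restriction $p\ge2$ is needed.* Let $\tau=q=1$, and let $A$ be $a$ times a planar rotation by a right angle. Draw uniformly from three actuators at angles $0^\circ,60^\circ,120^\circ$.

The distances from a unit vector to the three lines have mean square $1/2$, and at least one lies in $(0,1)$. For $p<2$, their mean $p$-th power therefore exceeds $1/2$, uniformly by compactness. Hence $\rho_p^p>a^p/2=\rho_\star^p$.

*Assumption 3 cannot be dropped.* Let $p=2$, $q=1$, $\tau=3$ and $A=\operatorname{diag}(a_1O,a_2O)$. Here $O$ is the planar rotation by $120^\circ$, $a_j>0$, and $2<a_1^6<a_2^6<4$. Then $\Phi(1)<3$. Use the two controllable modes $(v,\pm v)$, $v\ne0$, with equal probabilities.

Their reachable subspaces are hyperplanes $\ker(\ell_1\pm\ell_2)$, where $\ell_j$ is a functional on block $j$. Each $\ell_j$ is nonzero, because the hyperplanes project onto both blocks.

In one epoch, $y=(\ell_1(x),\ell_2(x))$ is multiplied by $\operatorname{diag}(a_1^3,a_2^3)$ and shifted along $(1,\mp1)$. So $\mathbb E|y|^2$ grows by a factor of at least $a_1^6/2>1$.

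## VII. Numerical Examples

First let $p=2$ and $q=1$. Let $A$ be cyclic, with 100 eigenvalues of modulus $a$, and let Assumption 3 hold for every $\tau$. The condition reads $100(1-a^{-2\tau})<\tau$. For $a=1.005$ it holds at $\tau=1$, while for $a=1.01$ it first holds at $\tau=80$. The minimum dwell time thus rises steeply once $p\,h(A)$ passes one.

Next take $p=2$, $\tau=1$, $\pi=(\frac12,\frac12)$ and
$$A=\begin{pmatrix}1.3&0.01\\0.01&1.3\end{pmatrix},\qquad B^1=\begin{pmatrix}1\\0\end{pmatrix},\qquad B^2=\begin{pmatrix}0\\1\end{pmatrix}.$$
By (8), this plant is mean-square stabilizable for $q\ge0.82$.

For a lower bound, put $\alpha=q/(2-q)$, $N_1(x)^2=\alpha x_1^2+x_2^2$ and $N_2(x)^2=x_1^2+\alpha x_2^2$. The left side of inequality (11) below then equals $(1-q/2)N_i(Ax)^2$. Consequently
$$\rho_2\ge\sqrt{1-q/2}\,\big(1.3-0.01/\sqrt\alpha\big).$$
This is at least $0.866\cdot1.158>1$ for $q\in[0.01,0.5]$, and at least $0.781\cdot1.282>1$ for $q\in[0.5,0.78]$.

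For very small $q$, deadbeat gains stabilize the plant, because their second-moment operator is nilpotent at $q=0$. This one plant is therefore stabilizable when the average time between draws is at most $1.2$ steps, and again when it is very large. It is not stabilizable by any policy when that time is between $1.3$ and $100$ steps.

## VIII. Summary and Conclusion

Under random switching, controllability of each mode and one inequality on the spectrum of $A$ suffice for stabilization in any given moment $p\ge2$. The inequality separates guaranteed dwell time from average dwell time, and in the worst case these act in opposite directions.

We have not proved sharpness for nonreal spectra when $p>2$ or $q<1$, although Theorem 1 applies there. Nor have we settled stabilizability on the boundary $\Phi(1)=\tau$, or found the threshold for $p<2$.

## Appendix A. Further Analysis

### A. Technical lemmas

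**Proof of Lemma 1.** Call $L$ *$D$-dominated* if (5) holds for some contractions $G_i$ and weights with $\sum_ia_i\operatorname{rank}G_i\le D$. We use the same term for complex spaces, with complex ranks.

*Step 1: the trace.* Let $X$ be real of dimension $d$, and let $L$ be $D$-dominated. John's theorem [12] gives an inner product whose norm satisfies $\|x\|\le|x|$, together with vectors $e_l$ and weights $c_l>0$ such that
$$|e_l|=1,\qquad|\langle e_l,x\rangle|\le\|x\|\ \text{ for all }x,\qquad\sum_lc_le_le_l^\top=I .$$
In particular, $\sum_lc_l=d$.

Let $\Pi_i$ be the orthogonal projection onto $(\ker G_i)^\perp$. Then $\|G_ie_l\|=\|G_i\Pi_ie_l\|\le|\Pi_ie_l|\le1$. Since $p\ge2$,
$$\sum_lc_l\|G_ie_l\|^p\le\sum_lc_l|\Pi_ie_l|^2=\operatorname{rank}G_i .$$
Jensen's inequality and (5) now give
$$d\,\Big|\frac{\operatorname{Tr}L}{d}\Big|^p\le\sum_lc_l|\langle e_l,Le_l\rangle|^p\le\sum_lc_l\|Le_l\|^p\le D .$$

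*Step 2: one eigenvalue.* Let $L$ be $D$-dominated on a complex space, and let $\lambda\ne0$ be an eigenvalue of algebraic multiplicity $k$. Restrict $(|\lambda|/\lambda)L$ to the generalized eigenspace of $\lambda$, viewed as a real space of dimension $2k$. This operator has real trace $2k|\lambda|$ and is $2D$-dominated. By Step 1, $k|\lambda|^p\le D$.

*Step 3: tensor products.* Give tensor products of complex spaces the injective norm $\|z\|=\sup|(f\otimes g)z|$, where $f,g$ range over the dual unit balls. Equivalently, $\|z\|=\sup_g\|(I\otimes g)z\|$. For any linear map $H$ between normed spaces, (5) gives
$$\|(L\otimes H)z\|^p=\sup_g\|L(I\otimes gH)z\|^p\le\sum_ia_i\|(G_i\otimes H)z\|^p .$$
Suppose $L'$ is $D'$-dominated through $a'_j$ and $G'_j$. Applying this bound in each factor yields
$$\|(L\otimes L')z\|^p\le\sum_{i,j}a_ia'_j\|(G_i\otimes G'_j)z\|^p .$$
Each $G_i\otimes G_j'$ is a contraction, and ranks multiply. So $L\otimes L'$ is $DD'$-dominated.

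*Step 4: conclusion.* Complexify $X$ and the $Y_i$ with the norms $\|z\|=\max_\phi\|\operatorname{Re}(e^{\mathrm i\phi}z)\|$. This preserves contractions, ranks and (5).

By Step 3, $L^{\otimes s}$ is $D^s$-dominated. Its eigenvalues are the $s$-fold products of those of $L$, and they take at most $(s+1)^d$ distinct values. Step 2 gives
$$\Big(\sum_j|\lambda_j(L)|^p\Big)^s\le(s+1)^dD^s .$$
Take $s$-th roots and let $s\to\infty$. ∎

**Proof of Lemma 2.** Define norms by $V_0=|\cdot|$ and
$$V_{k+1}(x)^p=|x|^p+\theta^{-p}\,\mathbb E\,d_{V_k}(Fx,Z)^p. \tag{9}$$
By induction, $V_{k+1}\ge V_k$. Let $c_k=\max_{|x|=1}V_k(x)$.

If $c_k$ is bounded, then $V_k$ converges to a norm $N$, uniformly on the unit sphere by Dini's theorem. Thus $(1-o(1))N\le V_k\le N$. Passing to the limit in (9) gives (i).

Otherwise $c_k\to\infty$. The functions $V_k/c_k$ are 1-Lipschitz, so a subsequence converges locally uniformly to a nonzero seminorm $N$. For any fixed selection $s(Z)\in Z$,
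$$V_k(x)^p\le V_{k+1}(x)^p\le|x|^p+\theta^{-p}\,\mathbb E\,V_k(Fx+s(Z))^p .$$
Divide by $c_k^p$, pass to the limit, and then take the infimum over selections. This gives
$$\theta^pN(x)^p\le\mathbb E\,d_N(Fx,Z)^p\le N(Fx)^p. \tag{10}$$

Let $U=\ker N\ne X$. By (10), the preimage $F^{-1}(U)$ lies in $U$. Its dimension is at least $\dim U$, so it equals $U$. Hence $U$ is invariant, and $F$ induces an invertible map $\bar F$ on the normed space $(X/U,N)$.

Put $L=\theta\bar F^{-1}$. By (10),
$$N(Ly)^p\le\mathbb E\,d_N\big(y,(Z+U)/U\big)^p\le N(y)^p .$$
So $L$ is a contraction, and every $|\mu_j|\ge\theta$. The first inequality is (5) for the quotient maps $X/U\to X/(Z+U)$. Lemma 1 gives
$$\sum_j(\theta/|\mu_j|)^p\le\dim(X/U)-\mathbb E\dim\big((Z+U)/U\big),$$
which is (6). ∎

### B. Stability analysis

**Proof of Lemma 3.** We may assume $X\ne\{0\}$. Apply Lemma 2 on $X$ with $\theta=\rho^\tau$. Suppose (ii) holds, and let $d=\dim(X/U)\ge1$.

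We first show that $U$ is $A$-invariant. Since $F$ is invertible on $X/U$, the subspace $U$ contains $\ker F^n$. Thus $U=\ker F^n\oplus(U\cap\operatorname{range}F^n)$.

By Assumption 3, the map $z\mapsto z^\tau$ is injective on the nonzero eigenvalues, and its derivative does not vanish there. By the holomorphic functional calculus, $A$ is a polynomial in $F$ on $\operatorname{range}F^n$. Taking real parts makes the polynomial real. So both summands of $U$ are $A$-invariant.

By (4), the image of $S_i$ in $\mathbb R^n/U$ has dimension at least $\min\{\tau,d+n_f\}$. The subspace $X/U$ has codimension $n_f$. Their intersection is the image of $S_i\cap X$, because $U\subseteq X$. Hence
$$\mathbb E\dim\big((Z+U)/U\big)\ge q\min\{d,\tau-n_f\}.$$

Let $\mathcal J$ index the $d$ eigenvalues of $A$ on $X/U$. They are slow, and their moduli are at least $\rho>\rho'$. The left side of (6) is therefore
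$$\sum_{j\in\mathcal J}w_j(\rho)<\sum_{j\in\mathcal J}w_j(\rho')\le q\min\{d,\tau-n_f\},$$
by slowness and (7). This contradicts (6), so (i) holds. ∎

**Proof of Theorem 1.** Under Algorithm 1, we have $y_{k+1}\in X$, $|y_{k+1}|\le C|\xi_k|$ and $\xi_{k+1}=y_{k+1}+\nu_k$. For $k\ge1$, $Fy_k\in X$, so $M_{i_k}F\xi_k=Fy_k+M_{i_k}F\nu_{k-1}$. Hence
$$N(y_{k+1})\le d_N(Fy_k,Z_k)+C|\nu_{k-1}| .$$
The subspace $Z_k$ has the law of $Z$ and is independent of $y_k$. Lemma 3 and Minkowski's inequality give
$$\|N(y_{k+1})\|_p\le\rho^\tau\|N(y_k)\|_p+C\bar\omega .$$
Iterating from $N(y_1)\le C|x_0|$ yields
$$\|\xi_k\|_p\le C\Big(\rho^{k\tau}|x_0|+\bar\omega\sum_{j<k}\rho^{j\tau}\Big).$$
Within epoch $k$, the inputs have size at most $C|\xi_k|$. The state is a linear function of $\xi_k$, those inputs, and fewer than $\tau$ noise terms. The claim follows, whatever the initial mode. ∎

### C. Sharpness

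**Lemma 4.** Let $A\in\mathbb R^{n\times n}$ be cyclic with real eigenvalues, and let $\eta>0$. There is a basis in which $A$ is within $\eta$ of $\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and in which every coordinate subspace $\mathbb R^J$ equals $\mathcal K_{|J|}(A,b_J)$ for some cyclic vector $b_J$.

**Proof.** Fix a cyclic vector $b$ and put $z_j=\lambda_j+j\epsilon$. For small $\epsilon>0$, these numbers are distinct and are not eigenvalues. Define
$$v_j=(A-z_jI)^{-1}b,\qquad b_J=\prod_{j\in J}(A-z_jI)^{-1}b .$$
Each $b_J$ is cyclic. By partial fractions, $\mathcal K_{|J|}(A,b_J)=\operatorname{span}\{v_j:j\in J\}$. Taking $J=\{1,\dots,n\}$ shows that the $v_j$ form a basis.

Let $\chi$ be the characteristic polynomial of $A$, and let $\psi(z)=\prod_j(z-z_j)$. Expanding $\chi/\psi$ in partial fractions and using $\chi(A)=0$ gives
$$b=-\sum_j\frac{\chi(z_j)}{\psi'(z_j)}\,v_j .$$
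If $\lambda_j$ has multiplicity $s$, then $\chi(z_j)=\mathcal O(\epsilon^s)$, while $|\psi'(z_j)|$ has exact order $\epsilon^{s-1}$. So the coordinates of $b$ are $\mathcal O(\epsilon)$. Since $Av_j=z_jv_j+b$, the lemma follows. ∎

For case (b), write $A=\bigoplus_lA_l$. There is one block for each distinct real eigenvalue $\mu_l$ and one for each distinct conjugate pair $\mu_l,\bar\mu_l$. Let $d_l$ be the size of $A_l$. The next lemma is proved in Appendix B.

**Lemma 5.** Let $A$ be cyclic, let $\beta_l\in[0,1]$ satisfy $\sum_l\beta_ld_l=\tau$, and let $\eta>0$. There are a basis, declared orthonormal, and a random cyclic vector $b$ with finitely many values, such that:

- $A$ is within $\eta$ of $\bigoplus_l|\mu_l|O_l$ for some orthogonal matrices $O_l$;
- $\mathbb E\,\Pi_{\mathcal K_\tau(A,b)}$ is within $\eta$ of $\bigoplus_l\beta_lI_{d_l}$.

**Proof of Theorem 2.** *Reduction.* Split $A=A_+\oplus A_-$, where $A_+$ carries the eigenvalues of modulus greater than $\rho$. A cyclic vector of $A_+$, joined with a cyclic vector of $A_-$, is cyclic for $A$. It suffices to bound the $A_+$ component of the state from below, and $\Phi(\rho)$ depends only on $A_+$. So assume $A=A_+$.

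Since $\rho<\rho_\star$, we have $\Phi(\rho)>\tau$. Put
$$\beta_j=\frac{\tau}{\Phi(\rho)}\min\Big\{1,\frac{w_j(\rho)}q\Big\}.$$
Then $0<\beta_j<1$, $\sum_j\beta_j=\tau$ and $q\beta_j<w_j(\rho)$. The last inequality says that $(1-q\beta_j)|\lambda_j|^{p\tau}>\rho^{p\tau}$.

*A sufficient inequality.* Let $\Gamma_{ii'}=(1-q)\mathbf 1_{i=i'}+q\pi_{i'}$ be the transition matrix of the modes. We claim that it suffices to find norms $N_i$ with
$$\sum_{i'}\Gamma_{ii'}\,d_{N_{i'}}(Fx,S_{i'})^p>\rho^{p\tau}N_i(x)^p\qquad\text{for all }i\text{ and }x\ne0. \tag{11}$$
The noise $\nu_k$ is centered and independent of $(\xi_k,i_k)$. So (3), Jensen's inequality and (11) give, for any policy and $k\ge1$,
$$\begin{aligned}\mathbb E\,N_{i_k}(\xi_{k+1})^p&\ge\mathbb E\,d_{N_{i_k}}(F\xi_k+\nu_k,S_{i_k})^p\\&\ge\mathbb E\,d_{N_{i_k}}(F\xi_k,S_{i_k})^p\ge\rho^{p\tau}\,\mathbb E\,N_{i_{k-1}}(\xi_k)^p .\end{aligned}$$
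For $k=0$ the same holds with $i_{-1}\sim\pi$, since $\pi\Gamma=\pi$. This proves the growth bound for any $x_0\ne0$.

Each $S_i=\mathcal K_\tau(A,b_i)$ varies continuously with the cyclic vector $b_i$. By compactness of the sphere, (11) survives small changes of $B$ and $\pi$.

*Case (a).* The polytope $\{\beta\in[0,1]^n:\sum_j\beta_j=\tau\}$ has dimension $n-1$, and its vertices are the indicators of the $\tau$-element sets. By Carathéodory's theorem, there is a law $\pi$ on at most $n$ such sets $J$ with $\Pr(j\in J)=\beta_j$.

Use the basis and the actuators $b_J$ of Lemma 4, so that $S_J=\mathbb R^J$. Fix $0<\alpha<\min_jq(1-\beta_j)$, and set
$$N_J(x)^p=\sum_{j\notin J}|x_j|^p+\alpha\sum_{j\in J}|x_j|^p .$$
The left side of (11), for the mode $J$, equals
$$\sum_{j\notin J}(1-q\beta_j)|(Fx)_j|^p+\sum_{j\in J}q(1-\beta_j)|(Fx)_j|^p .$$
Comparing coefficients shows that (11) holds with $\operatorname{diag}(\lambda_j^\tau)$ in place of $F$. The coefficients do not depend on $\eta$. By compactness, (11) holds for $F$ when $\eta$ is small.

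*Case (b).* The numbers $\beta_j$ are constant on each block. Take the values of $b$ in Lemma 5 as the actuators, its law as $\pi$, and $N_i=|\cdot|$. Then (11) reads
$$F^\top\big(I-\mathbb E\,\Pi_{\mathcal K_\tau(A,b)}\big)F\succ\rho^{2\tau}I .$$
As $\eta\to0$, the left side tends to $\bigoplus_l(1-\beta_l)|\mu_l|^{2\tau}I_{d_l}\succ\rho^{2\tau}I$. ∎

## Appendix B. Supplementary Proofs

**Proof of Lemma 5.** We first treat a single block of size $d$. We find one basis in which the block is close to $|\mu|O$ and, for every integer $0\le r\le d$, some random cyclic vector has $\mathbb E\,\Pi_{\mathcal K_r}$ close to $(r/d)I$.

*A real eigenvalue.* Use Lemma 4, with $J$ uniform among the $r$-element sets.

*A conjugate pair.* Let $d=2s$, and let $\mathcal P$ be the space of complex polynomials of degree less than $s$. For any $\epsilon>0$, the block is similar to $\mu+\epsilon\partial$ on $\mathcal P$, viewed as a real space. Here $\partial$ denotes differentiation.

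Give $\mathcal P$ a Hermitian product for which the standard irreducible action of $SU(2)$ is unitary. Put $c_a=(z-a)^{s-1}$ and
$$W_k(a)=\operatorname{span}_{\mathbb C}\{c_a,\partial c_a,\dots,\partial^{k-1}c_a\}.$$
This is the space of multiples of $(z-a)^{s-k}$ in $\mathcal P$. The group permutes these spaces by rotating $a$ on the Riemann sphere. For uniform $a$, Schur's lemma therefore gives $\mathbb E\,\Pi_{W_k(a)}=(k/s)I$. Replace the law of $a$ by a finitely supported law on $\mathbb C$, at the cost of an arbitrarily small error for all $k$.

Let $c$ be $c_a$ or $\mathrm ic_a$ with equal probability. Put $g(z)=(z-\mu)(z-\bar\mu)$, so that $g(A)=\epsilon\partial(\mu-\bar\mu+\epsilon\partial)$. As $\epsilon\to0$, the vectors
$$\epsilon^{-j}g(A)^jc\quad\text{and}\quad\epsilon^{-j}(A-\operatorname{Re}\mu)\,g(A)^jc$$
tend to nonzero real multiples of $\mathrm i^j\partial^jc$ and $\mathrm i^{j+1}\partial^jc$. For $j<s$ these limits are independent over $\mathbb R$. Hence $c$ is cyclic for small $\epsilon$, and
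$$\mathcal K_{2k}(A,c)\to W_k(a),\qquad\mathcal K_{2k+1}(A,c)\to W_k(a)+\mathbb R\,\mathrm i^k\partial^kc .$$
Averaging the second projection over the two choices of $c$ gives $\frac12(\Pi_{W_k(a)}+\Pi_{W_{k+1}(a)})$. So $\mathbb E\,\Pi_{\mathcal K_r}$ is arbitrarily close to $(r/2s)I$ for both parities of $r$.

*Joining the blocks.* Declare the blocks orthogonal. The point $(\beta_ld_l)_l$ lies in the polytope $\{r:0\le r_l\le d_l,\ \sum_lr_l=\tau\}$. By mixing laws, it suffices to approximate $\bigoplus_l(r_l/d_l)I$ at each vertex. At a vertex, at most one coordinate lies strictly between its bounds, and its value $r$ is an integer.

Write $A=A'\oplus A''\oplus A'''$ for the full blocks, the partial block and the empty blocks. Any of these may be absent. Let $A'$ act on $X'$, with dimension $d'$ and characteristic polynomial $\chi_1$. Take cyclic vectors $b',b'',b'''$, with $b''$ distributed as above for the value $r$, and put
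$$b=\big(b',\ \zeta\,\chi_1(A'')^{-1}b'',\ \zeta^2b'''\big).$$
For $\zeta\ne0$ this vector is cyclic, because the three spectra are disjoint.

As $\zeta\to0$, the vectors $A^jb$ with $j<d'$ tend to a basis of $X'$. For $j<r$, the vectors $\zeta^{-1}A^j\chi_1(A)b$ tend to $(0,(A'')^jb'',0)$. Since $\tau=d'+r$,
$$\mathcal K_\tau(A,b)\to X'\oplus\mathcal K_r(A'',b'')\oplus\{0\}.$$
Averaging over $b''$ completes the proof. ∎

**Proof of Corollary 2.** Let $T_0=\lceil\sqrt T\rceil$ and $\ell=\log(T/\delta)$. By [15, Theorem 20], for large $T_0$ the following hold with probability at least $1-\delta$:

- the warm-up cost is at most $CT_0\ell$;
- its final state, which we relabel $x_0$, has $|x_0|^2\le C\ell$;
- the estimation error $\epsilon$ of $(A,B)$ has $\epsilon^2\le C\ell/T_0$.

Condition on such a warm-up.

The pair $a_t=(\sigma(t),t\bmod\tau)$ is a finite Markov chain. Write $\bar P_a=\mathbb E[P_{a_{t+1}}\mid a_t=a]$, and define the coupled Riccati map
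$$\mathcal R(P)_a=Q+\min_K\big[K^\top R^aK+(A+B^aK)^\top\bar P_a(A+B^aK)\big].$$
The iterates $\mathcal R^k(0)$ are the optimal noise-free $k$-step costs. They increase with $k$. They are bounded, by Theorem 1 with $\rho<1$, applied from the start of the next epoch. So they converge to a fixed point $P\succeq Q$, with minimizing gains $K_a$.

The derivative of $\mathcal R$ at $P$ is the positive map
$$\mathcal L(Y)_a=(A+B^aK_a)^\top\bar Y_a(A+B^aK_a).$$
Since $\mathcal L(P)\preceq P-Q$, its spectral radius is less than one. By the implicit function theorem, the stabilizing solution, which is unique [5], depends smoothly on $(A,B)$ near the true parameters.

For large $T$, the estimated gains therefore exist and satisfy $\|\hat K_a-K_a\|\le C\epsilon$. The map $\hat{\mathcal L}$ that they define on the true plant satisfies $\hat{\mathcal L}(P)\preceq P-Q/2$. Hence $\sum_{t<T}\mathbb E|x_t|^2\le C(T+|x_0|^2)$.

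Completing the square with $P$ gives
$$\mathbb E\sum_{t<T}c_t\le C|x_0|^2+\sigma_\omega^2\sum_{t<T}\mathbb E\operatorname{Tr}\bar P_{a_t}+C\epsilon^2\sum_{t<T}\mathbb E|x_t|^2 .$$
The law of $a_t$ has period $\tau$, so the middle term is $TJ_*+\mathcal O(1)$. The other terms and the warm-up cost sum to at most $C\ell(T_0+T/T_0)\le C\ell\sqrt T$. ∎
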